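\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\bop{\noindent\textbf{Proof. }}
\def\eop{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\sa}{\mathsf a}
\newcommand{\sd}{\mathsf b}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal controls for degenerate fully coupled FBSDEs with a Lipschitz value function: how much convexity is needed}
\author{Claude}
\date{Autonomous unpublished manuscript}
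\maketitle

\noindent\textbf{Abstract}: We minimize the initial value of the scalar backward component of a controlled forward-backward stochastic differential equation (FBSDE) with Lipschitz coefficients. The diffusion matrix $\sigma$ may degenerate and may depend on $(x,y,z)$ and on the control. We assume that the Hamilton-Jacobi-Bellman equation has a viscosity solution, $\frac12$-H\"older in time, whose Lipschitz constant in space times that of $\sigma$ in $z$ is less than one. An optimal relaxed feedback control then exists, in the weak formulation, and it is randomized only where its averaged diffusion matrix is singular. An optimal strict feedback control exists under a condition on singular mixtures of actions alone. This condition asks for no convexity in $z$, and none for the drift in the directions of the noise. For a class of partially degenerate systems with state-independent controlled coefficients, it is also necessary for existence to hold throughout the class.

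\medskip
\noindent\textbf{Keywords:} Forward-backward stochastic differential equations, strict control, relaxed control, Filippov condition, degenerate diffusion, occupation measure.

\section*{Introduction}

For a controlled diffusion with a classical cost, three kinds of hypotheses are known to produce an optimal strict control. The first is the Filippov convexity condition, which turns a relaxed optimum into a strict one \cite{ENJ,HL}. The second is uniform ellipticity, under which the Hamilton-Jacobi-Bellman (HJB) equation yields an optimal feedback \cite{Kr}. The third is that the control acts only on the part of the drift which lies in the range of an uncontrolled diffusion matrix \cite{Da}.

Less is known when the cost is given by a backward equation. Decoupled systems were treated in \cite{BLRT,BGM}, and coupled ones in \cite{BKMT,BKM}. Bahlali, Kebiri, Mezerdi and Mtiraoui \cite{BKMM} proved existence for a coupled system on an arbitrary horizon, with a non degenerate diffusion matrix that depends neither on $z$ nor on the control. Like \cite{BLRT}, they assume convexity jointly in the control and in $z$. Even with a single action, this forces the generator to be affine in the relevant values of $z$. They end by asking for an existence theorem when the diffusion matrix depends on both $z$ and the control. The HJB equation of that problem was derived in \cite{LW,Li,HJX}.

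We answer this question when the HJB equation has a Lipschitz solution in the sense of (A2) below, and we examine how much convexity is needed. We first describe the problem.

Let $T>0$ and let $\U$ be a compact metric space. Let $b,\sigma,f$ be defined on $[0,T]\times\R^d\times\R\times\R^d\times\U$, with values in $\R^d$, $\R^{d\times d}$ and $\R$, and let $\Phi:\R^d\to\R$. A reference system is a filtered probability space with the usual conditions, carrying a $d$-dimensional Brownian motion $W$. On $[t,T]$ we consider
\begin{equation}\label{fb}
\left\{\begin{array}{l}
dX_s=b(s,X_s,Y_s,Z_s,u_s)\,ds+\sigma(s,X_s,Y_s,Z_s,u_s)\,dW_s,\\
dY_s=-f(s,X_s,Y_s,Z_s,u_s)\,ds+Z_s\cdot dW_s+dM_s,\\
X_t=x,\quad Y_T=\Phi(X_T),\quad M_t=0,\quad\langle M,W\rangle=0.
\end{array}\right.
\end{equation}
We write $\mathcal S^2$ for the continuous adapted processes with square integrable supremum, and $\mathcal H^2$ for the progressive processes in $L^2(ds\otimes\PP)$. Matrices carry the Hilbert-Schmidt norm, and $B_r$ is the open ball of radius $r$ about $0$. We put
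\[
\xi=(x,y),\qquad a=\sigma\sigma^*,\qquad
\Sigma=\begin{pmatrix}\sigma\\ z^*\end{pmatrix},\qquad
\beta=\begin{pmatrix}b\\-f\end{pmatrix}.
\]

\begin{definition}
A strict control is a progressive $\U$-valued process $u$ on some reference system, together with a solution of \eqref{fb} such that $X,Y\in\mathcal S^2$, $Z\in\mathcal H^2$, and $M$ is a square integrable martingale.
\end{definition}

\begin{definition}
A relaxed control is a progressive process $Q_s$ of probability measures on $\R^d\times\U$ with $\E\int\!\int|z|^2Q_s(dz,du)\,ds<\infty$, together with a semimartingale $\xi=(X,Y)\in\mathcal S^2$ such that $X_t=x$, $Y_T=\Phi(X_T)$, and the drift and bracket of $\xi$ are
\begin{equation}\label{rel}
\int\beta(s,\xi_s,\cdot)\,dQ_s\,ds
\quad\mbox{and}\quad
\int\Sigma\Sigma^*(s,\xi_s,\cdot)\,dQ_s\,ds+\mathrm{diag}(0,\dots,0,dA_s).
\end{equation}
Here $A$ is continuous and nondecreasing.
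\end{definition}

A strict control is a relaxed one with $Q_s=\delta_{(Z_s,u_s)}$ and $A=\langle M\rangle$. The cost is $Y_t$. A control is optimal if it minimizes $\E Y_t$ among all controls of the same kind, on all reference systems.

As in \cite{BLRT,BKMM}, we regard the gradient of the value function as a second control. We then take an extreme point of the set of occupation measures carried by the graph of the value function. The Lipschitz property of the graph rules out oscillations of $Z$. Oscillations of $u$ are ruled out, wherever the averaged diffusion matrix is invertible, by a theorem on second derivatives along It\^o processes (Theorem \ref{hess}). That theorem requires neither uniform ellipticity nor continuity of the coefficients. The converse result rests on a construction in which one smooth time integral records the quadratic variation of a controlled process.

Several ideas are borrowed. Extreme occupation measures are known to be non-randomized for non degenerate diffusions with controlled drift, see \cite{Bo}. Our use of extremality follows Douglas \cite{Do}. The distance function argument in Lemma \ref{viab} comes from \cite{BPQR}. The smallness condition in (A2) is the usual one for decoupling fields \cite{MWZZ}, and comparisons between viscosity solutions and the value function appear in \cite{HJX}. Lemma \ref{tang} is a stochastic relative of the Rademacher theorem of \cite{AM}. Lemma \ref{local} is inspired by Lin's estimate \cite{Lin} and by Savin's treatment of equations that are elliptic only for bounded Hessians \cite{Sa}.

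The assumptions are listed next. Section 1 states the results. Section 2 proves the existence theorem and Theorem \ref{hess}. The Appendix proves the necessity of the convexity hypothesis.

\medskip
\noindent\textbf{Assumption (A).}

\smallskip
\noindent\textbf{(A1)} The functions $b,\sigma,f$ are continuous, and Lipschitz in $(x,y,z)$ uniformly in $(t,u)$. We denote by $K_0\ge0$ the Lipschitz constant of $\sigma$ in $z$.

\smallskip
Let $L>0$ satisfy $LK_0<1$. For $|p|\le L$, the contraction principle gives a unique solution $z^p(t,x,y,u)$ of
\[
z=\sigma^*(t,x,y,z,u)\,p.
\]
A superscript $p$, as in $b^p,a^p,\Sigma^p$, means that $z^p$ is substituted for $z$. All these functions are continuous in $(t,x,y,u,p)$ and uniformly Lipschitz in $(x,y)$.

\smallskip
\noindent\textbf{(A2)} For some $K$ and some $L>0$ with $LK_0<1$, there is a function $V$ such that $V(T,\cdot)=\Phi$,
\[
|V(t,x)-V(s,x')|\le L|x-x'|+K(1+|x|)|t-s|^{1/2},
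\]
and $V$ is a viscosity solution in $(0,T)\times\R^d$ of the HJB equation
\begin{equation}\label{hjb}
\partial_tV+\min_{u\in\U}\Big\{\tfrac12\tr(a^pD^2V)+b^p\cdot p+f^p\Big\}(t,x,V,u)=0,\qquad p=DV.
\end{equation}

Test functions touching $V$ have gradient of norm at most $L$, so \eqref{hjb} is meaningful. If $\sigma$ does not depend on $z$, any $L$ is allowed. Assumption (A2) holds for decoupled systems with Lipschitz data \cite{Pe,BLRT}, in the non degenerate setting of \cite[Lemma 8]{BKMM}, and for weakly coupled systems \cite{HJX}. For monotone coefficients with small $K_0$, see \cite{LW,Li} and \cite[Remark 3.17]{HJX}.

Our convexity assumption is the following. A bar denotes the average with respect to $q$, so that $\bar a=\int a^p\,dq$, $\bar b=\int b^p\,dq$ and $\bar f=\int f^p\,dq$.

\smallskip
\noindent\textbf{(H$_0$)} There is $K_1$ with the following property. For all $(t,x,y)$, all $|p|\le L$ and every probability $q$ on $\U$ \emph{such that $\bar a$ is singular}, there are $u\in\U$ and $\theta\in\R^d$ with $|\theta|\le K_1(1+|x|+|y|)$ and
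\begin{equation}\label{H0}
a^p(u)=\bar a,\qquad b^p(u)=\bar b+\sigma^p(u)\theta,\qquad f^p(u)+p\cdot b^p(u)\le\bar f+p\cdot\bar b.
\end{equation}

\section{The main results}

\begin{theorem}\label{main}
Assume \textbf{(A)} and let $(t,x)\in[0,T)\times\R^d$.

$(i)$ Every strict or relaxed control satisfies $Y_t\ge V(t,x)$ a.s.

$(ii)$ There is an optimal relaxed control with $Y_s=V(s,X_s)$ and $A=0$, of the following form. For some Borel maps $p(s,x)\in\bar B_L$ and $q(s,x)\in\mathcal P(\U)$, $Q_s$ is the image of $q(s,X_s)$ under $u\mapsto(z^{p(s,X_s)}(s,X_s,Y_s,u),u)$. Moreover, $q(s,X_s)$ is a Dirac mass for almost every $(s,\omega)$ at which $\bar a$ is invertible.

$(iii)$ If \textbf{(H$_0$)} also holds, there is, on some reference system, an optimal strict control $u_s=\hat u(s,X_s)$ with $\hat u$ Borel, for which $Y_s=V(s,X_s)$ and $M=0$.
\end{theorem}

Each of the following conditions implies (H$_0$).
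\begin{itemize}
\item The matrix $\sigma$ is invertible at every point. More generally, it suffices that $a^p(u)+a^p(u')$ be invertible whenever $u\ne u'$, since singular mixtures are then Dirac masses. Every single action may be degenerate.
\item For each \emph{fixed} $(t,x,y,p)$, the set $\{(a^p(u),b^p(u),r):u\in\U,\ r\ge f^p(u)\}$ is convex. Take $\theta=0$. This condition follows from the convexity assumptions of \cite{BLRT,BKMM}, and it is void for a single action.
\item The matrix $\sigma$ does not depend on $(z,u)$, and $b=b_0(t,x,y)+\sigma b_1$ with $b_1$ bounded. Take $u$ minimizing $f^p+p\cdot b^p$.
\end{itemize}
In particular, the convexity assumption can be deleted from the theorem of \cite{BKMM}.

One might expect the first equality in \eqref{H0} to be superfluous when the control acts only on non degenerate coordinates. This is false. Let $n\ge1$ and $n'\ge0$. Let $b,\sigma,c,\ell$ be continuous functions on $\U$ with values in $\R^n$, in the invertible $n\times n$ matrices, in $\R^{n'}$ and in $\R$. On $[0,1]$, consider the state $X=(X',X'',X^0)\in\R^n\times\R^{n'}\times\R$, started at $0$ and driven by $n$ components of $W$:
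\begin{equation}\label{class}
dX'_s=b(u_s)\,ds+\sigma(u_s)\,dW_s,\qquad dX''_s=c(u_s)\,ds,\qquad dX^0_s=g(s,X'_s)\,ds.
\end{equation}
Take $\Phi=0$ and
\begin{equation}\label{cost}
f(s,x,u)=\ell(u)+f_0(s,x)+f_1(s,x)\cdot\big(a(u),b(u),c(u)\big).
\end{equation}
Every mixture is singular for this system. Whatever $g,f_0,f_1$ are, (H$_0$) holds for all $L$ exactly when the sets
\[
\mathcal C_p=\{(a(u),c(u),r):\ u\in\U,\ r\ge\ell(u)+p\cdot b(u)\},\qquad p\in\R^n,
\]
are all convex.

\begin{theorem}\label{nec}
Problem \eqref{class}--\eqref{cost} has an optimal strict control for all bounded Lipschitz $g,f_0,f_1$ if and only if every $\mathcal C_p$ is convex. If some $\mathcal C_p$ is not convex, there is a counterexample with $g\in C^\infty$.
\end{theorem}

For example, let $\U=\{1,2\}$ and $dX'=u\,dW$ on the line. Every Lipschitz cost has an optimal strict control. This fails once a suitable uncontrolled coordinate $\int g(s,X'_s)\,ds$ is added to the state.

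To state our main tool, call $X\in\mathcal S^2$ an \emph{It\^o process} if it is a semimartingale with drift $\sd_s\,ds$ and bracket $\sa_s\,ds$, where $|\sa_s|+|\sd_s|\le C(1+|X_s|^2)$. A function is \emph{approximately twice differentiable} at $x$ if it has a second order Taylor expansion at $x$ along a set of Lebesgue density one at $x$. The coefficients of the expansion are unique, and we denote them by $D$ and $D^2$.

\begin{theorem}\label{hess}
Let $X$ be an It\^o process on $[0,T]$ with values in $\R^d$. Let $\psi_n$ be continuous functions and $g^n$ progressive processes such that $\psi_n(s,X_s)-\int_0^sg^n_\tau\,d\tau$ is a martingale and
\[
\E\Big[|\psi_n(T,X_T)|+\int_0^T|g^n_s|\,ds\Big]\longrightarrow0.
\]
Then there is a subsequence along which the following holds for almost every $(s,\omega)$ with $\det\sa_s>0$. For large $n$, $\psi_n(s,\cdot)$ is approximately twice differentiable at $X_s$, and $D\psi_n(s,X_s)\to0$, $D^2\psi_n(s,X_s)\to0$.
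\end{theorem}

\section{Proof}

Assumption (A) is in force, except in Subsection 2.3, which does not use it. The constant $C$ may change from line to line.

\subsection{Comparison with the solution of the HJB equation}

We need test functions that depend on an additional variable $\xi\in\R^{d+1}$.

\begin{lemma}\label{touch}
Let $\Theta(s,x',\xi)$ be $C^2$ near a point with $0<s<T$ at which $\Theta-V(s,x')$ vanishes and has a local extremum. At this point $D_\xi\Theta=0$, and $p:=D_{x'}\Theta$ satisfies $|p|\le L$. For $u\in\U$, let $b',\sigma',z',f'$ be the values of $b^p,\sigma^p,z^p,f^p$ at $(s,x',V(s,x'),u)$. For $\tilde\Sigma\in\R^{(d+1)\times d}$ and $\tilde\beta\in\R^{d+1}$, put
\[
\cA=\partial_s+\frac12\tr\Big[\begin{pmatrix}\sigma'\\ \tilde\Sigma\end{pmatrix}\begin{pmatrix}\sigma'\\ \tilde\Sigma\end{pmatrix}^{\!*}D^2_{(x',\xi)}\Big]+b'\cdot D_{x'}+\tilde\beta\cdot D_\xi .
\]
At a minimum, $\cA\Theta+f'\ge0$ for all $u,\tilde\Sigma,\tilde\beta$. At a maximum, there is $u$ such that $\cA\Theta+f'\le0$ for all $\tilde\Sigma,\tilde\beta$.
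\end{lemma}

\bop The first assertions are clear. Consider a minimum $(s_0,x'_0,\xi_0)$, and let $H(h,h')$ be the Hessian quadratic form of $\Theta$ in $(x',\xi)$ there. Since $D^2_\xi\Theta\ge0$, for $\eps>0$ the function $h'\mapsto H(h,h')+\eps|h'|^2$ has a unique minimizer $J_\eps h$, which is linear in $h$. The function $\Theta(s,x',\xi_0+J_\eps(x'-x_0'))$ touches $V$ from above. Its gradient is $p$, and its Hessian form is
\[
H(h,J_\eps h)\le H(h,h')+\eps|h'|^2\quad\mbox{for all }h'.
\]
Use \eqref{hjb}, and sum this inequality over the pairs $(h,h')$ of corresponding columns of $\sigma'$ and $\tilde\Sigma$. We get $\cA\Theta+f'\ge-\eps|\tilde\Sigma|^2/2$, and we let $\eps\to0$. At a maximum, the same argument gives an action $u_\eps$ independent of $(\tilde\Sigma,\tilde\beta)$, and we take a limit point of $u_\eps$. \eop

We apply the lemma when a function $\chi$ of $(s,\xi)$ alone satisfies
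\[
\chi(s,\xi)=(\Theta-y)^2+\lambda|x'-x|^2
\]
near the point, for a constant $\lambda$. Let $\tilde\sigma,\tilde z^*$ be the blocks of $\tilde\Sigma$, let $\tilde\beta=(\tilde b,-\tilde f)$, and put $r=V(s,x')-y$. Since $\sigma'^*p=z'$ and $D_\xi\Theta=0$, the chain rule gives
\begin{align}
\cA\chi&=2r(\cA\Theta+f')+2r(\tilde f-f')+|z'-\tilde z|^2\nonumber\\
&\qquad+2\lambda(x'-x)\cdot(b'-\tilde b)+\lambda|\sigma'-\tilde\sigma|^2,\label{ch1}\\
\tilde\Sigma^*D\chi&=2r(z'-\tilde z)+2\lambda(\sigma'-\tilde\sigma)^*(x'-x).\label{ch2}
\end{align}

\begin{lemma}\label{ver}
Let $(X,Y)\in\mathcal S^2$ satisfy \eqref{rel} on $[t_1,t_2]$, but with the coefficients evaluated at $(X_s,\tilde Y_s)$ for some $\tilde Y\in\mathcal H^2$. Put $R_s=(V(s,X_s)-Y_s)^+$. Then, with $C$ depending only on $T$ and the constants in \textbf{(A)},
\[
R_{t_1}^2\le C\,\E\Big[R_{t_2}^2+\int_{t_1}^{t_2}|Y_s-\tilde Y_s|^2ds\,\Big|\,\F_{t_1}\Big].
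\]
\end{lemma}

\bop Choose $L_1>L$ with $L_1K_0<1$, and set
\[
G(s,x,y)=\max_{x'}\big\{((V(s,x')-y)^+)^2-L_1^2|x'-x|^2\big\}.
\]
This function is continuous and convex in $y$, and
\begin{equation}\label{Geq}
((V-y)^+)^2\le G\le\frac{L_1^2}{L_1^2-L^2}\,((V-y)^+)^2 .
\end{equation}
Fix $(z,u)$ and constants $\tilde\Sigma,\tilde\beta$ with $\tilde z=z$. Let
$e(s,\xi)=|\Sigma(s,\xi,z,u)-\tilde\Sigma|+|\beta(s,\xi,z,u)-\tilde\beta|$.
We claim that, in the viscosity sense,
\begin{equation}\label{Gsub}
\partial_sG+\tfrac12\tr(\tilde\Sigma\tilde\Sigma^*D^2G)+\tilde\beta\cdot DG\ge-C(G+e^2).
\end{equation}

Let $\chi$ touch $G$ from above. If $G=0$ at the contact point, then $\chi$ has a minimum there and the inequality is clear. Otherwise let $x'$ be a maximizer, so that $r=V(s,x')-y>0$. The minimum case of Lemma \ref{touch} applies to
\[
\Theta=y+(\chi+L_1^2|x'-x|^2)^{1/2}.
\]
Here $p=L_1^2(x'-x)/r$. Thus $|x'-x|\le Lr/L_1^2$ and $G\ge(1-L^2/L_1^2)r^2$. By (A1),
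\[
|\sigma'-\tilde\sigma|\le K_0|z'-z|+Cr+e,\qquad |b'-\tilde b|+|f'-\tilde f|\le C(|z'-z|+r+e).
\]
Insert these bounds in \eqref{ch1} with $\lambda=-L_1^2$. Since $L_1K_0<1$, the term $|z'-z|^2$ absorbs all the other terms containing $z'-z$, by Young's inequality. Hence $\cA\chi\ge-C(r^2+e^2)$, which proves \eqref{Gsub}.

A continuous viscosity subsolution of a linear equation with constant coefficients and continuous right side is a subsolution in the sense of distributions \cite{Is}. So the space-time mollification $G_\delta$ satisfies \eqref{Gsub} pointwise, with $e^2$ mollified, for every choice of $(z,u,\tilde\Sigma,\tilde\beta)$. At the point $(s,X_s,Y_s)$ we choose $(\tilde\Sigma,\tilde\beta)=(\Sigma,\beta)(s,X_s,\tilde Y_s,z,u)$ and integrate against $Q_s$.

Now apply It\^o's formula to $\exp(Cs)G_\delta(s,X_s,Y_s)$, assuming first that $0<t_1<t_2<T$. The term in $dA$ is nonnegative, by convexity in $y$. The stochastic integral is a martingale, since $DG_\delta$ grows linearly. As $\delta\to0$, the mollification of $e^2$ has a limit at most $C|Y_s-\tilde Y_s|^2$, and it is dominated by $C(1+|X_s|^2+|Y_s|^2+|\tilde Y_s|^2+|z|^2)$. The estimate follows from \eqref{Geq}. The cases $t_1=0$ and $t_2=T$ follow by continuity. \eop

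\begin{lemma}\label{slack}
Let $(X,Y)\in\mathcal S^2$ satisfy \eqref{rel} with $f$ replaced by $f+k_s$, where $k\in\mathcal H^2$. If $Y_s=V(s,X_s)$ for all $s$, then $k\le0$ almost everywhere.
\end{lemma}

\bop Let $c>0$. Apply Lemma \ref{ver} on $[s,s+\delta]$ to the pair $(X_\tau,\,Y_\tau-c\delta+\int_s^\tau k)$, with $\tilde Y=Y$. This gives
\[
c^2\delta^2\le C\,\E\Big[\Big(\Big(c\delta-\int_s^{s+\delta}k\Big)^+\Big)^2+\int_s^{s+\delta}\Big(c\delta-\int_s^\tau k\Big)^2d\tau\,\Big|\,\F_s\Big].
\]
Let $s$ be a Lebesgue point of $k$, viewed as a square integrable map into $L^2(\Omega)$. Divide by $\delta^2$ and let $\delta\to0$. We obtain $c^2\le C((c-k_s)^+)^2$, so $k_s<c$ a.s. Finally let $c\downarrow0$. \eop

\subsection{Relaxed controls on the graph of $V$}

Fix $(t,x)$ and put $\xi_0=(x,V(t,x))$. Let $\mathbb A=\U\times\bar B_L$. For $(u,w)\in\mathbb A$ define
\[
\cL\varphi(s,\xi,u,w)=\partial_s\varphi+\tfrac12\tr\big(\Sigma^w(\Sigma^w)^*D^2\varphi\big)+\beta^w\cdot D\varphi .
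\]
Let $\cM$ be the set of finite positive measures $\mu$ on $(t,T)\times\R^{d+1}\times\mathbb A$ which are carried by $\{y=V(s,x)\}$ and satisfy
\begin{equation}\label{occ}
\varphi(t,\xi_0)+\int\cL\varphi\,d\mu=0\qquad\mbox{for all }\varphi\in C_c^\infty([t,T)\times\R^{d+1}).
\end{equation}
On the graph we omit the variable $y$, and we write $\mu=m(ds,dx)\,q(s,x;du,dw)$.

We use the \emph{superposition principle} \cite{Tr,BRS} in the following form. Suppose that a finite positive measure $m$ on $(t,T)\times\R^{d+1}$ satisfies \eqref{occ} for an uncontrolled diffusion operator with Borel coefficients, whose drift has linear growth and whose covariance has quadratic growth. Then some It\^o process started at $\xi_0$ has these coefficients, and $m$ is the law of $(s,\xi_s)$ under $ds\otimes\PP$.

Apply this to the coefficients averaged by $q$. Each $\mu\in\cM$ then comes from a relaxed control with $A=0$. By continuity of the paths, $Y_s=V(s,X_s)$ for all $s\in[t,T]$.

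\begin{lemma}\label{viab}
The set $\cM$ is nonempty, convex and weakly compact.
\end{lemma}

\bop Occupation measures of processes started at $\xi_0$ have Lebesgue measure as time marginal. By linear growth, their second moments are uniformly bounded. Condition \eqref{occ} is affine and closed, and the graph is closed. So only nonemptiness needs proof. Let
\[
\Delta(s,x,y)=\min_{x'}\{|x'-x|^2+(V(s,x')-y)^2\}.
\]
We claim that
\begin{equation}\label{Dsup}
\min_{\mathbb A}\cL\phi\le C\Delta^2\quad\mbox{wherever a test function $\phi$ touches $\Delta^2$ from below.}
\end{equation}
Near a point $(s_1,\xi_1)$ of the graph, $\Delta^2=O(|s-s_1|^2+|\xi-\xi_1|^4)$. At such a point $\partial_s\phi=0$, $D\phi=0$ and $D^2\phi\le0$, so \eqref{Dsup} holds.

Off the graph, put $\chi=\sqrt\phi$, let $x'$ be a minimizer, and let $r=V(s,x')-y$. We have $r\ne0$. Otherwise, moving $x'$ towards $x$ would decrease the first square to first order, and increase the second only to second order. Let
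\[
\Theta=y+\operatorname{sign}(r)\,(\chi-|x'-x|^2)^{1/2}.
\]
Then $\Theta-V$ has a local maximum if $r>0$ and a local minimum if $r<0$. In both cases Lemma \ref{touch} gives $u$ with $r(\cA\Theta+f')\le0$. Take $(\tilde\Sigma,\tilde\beta)=(\Sigma^p,\beta^p)(s,\xi,u)$. All the differences in \eqref{ch1}--\eqref{ch2}, where now $\lambda=1$, are $O(\sqrt\Delta)$. Thus, for the action $(u,p)$, we have $\cL\chi\le C\Delta$ and $|\tilde\Sigma^*D\chi|\le C\Delta$. Since $\cL\phi=2\chi\cL\chi+|\tilde\Sigma^*D\chi|^2$, \eqref{Dsup} follows.

Put $\varrho=\min(\Delta^2,1)$. With $C$ as in \eqref{Dsup}, $\varrho$ is a bounded continuous supersolution of
\[
\min_{\mathbb A}\cL v-(C+1)v+\varrho=0,\qquad v(T,\cdot)=0.
\]
This is the HJB equation of a classical problem with Lipschitz coefficients: minimize $\E\int_t^Te^{-(C+1)(s-t)}\varrho(s,\xi_s)\,ds$ over $\mathbb A$-valued controls, where $d\xi=\beta^wds+\Sigma^wdW$. Its value function is a bounded continuous viscosity solution, and comparison holds \cite[Chapters 6--7]{To}. So the value at $(t,\xi_0)$ is at most $\varrho(t,\xi_0)=0$. Any limit point $\mu$ of the occupation measures of a minimizing sequence satisfies \eqref{occ} and $\int\varrho\,d\mu=0$. Hence $\mu\in\cM$. \eop

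For an It\^o process $X$, with coefficients extended by zero after $T$, put
\[
e_r(s)=\E\Big[r^{-2}\int_s^{s+r^2}|\sa_\tau-\sa_s|\,d\tau+r^{-1}\int_s^{s+r^2}|\sd_\tau|\,d\tau\,\Big|\,\F_s\Big].
\]
By continuity of translations, $e_r\to0$ in $L^1(ds\otimes\PP)$. So for some sequence $r_j\to0$,
\begin{equation}\label{er}
e_{r_j}(s)\to0\quad\mbox{for almost every }(s,\omega).
\end{equation}
For $0\le\tau\le1$ and every vector $\lambda$, It\^o's formula gives
\begin{equation}\label{cf}
\Big|\E\big[e^{i\lambda\cdot(X_{s+r^2\tau}-X_s)/r}\,\big|\,\F_s\big]-e^{-\tau\lambda\cdot\sa_s\lambda/2}\Big|\le(|\lambda|+|\lambda|^2)\,e_r(s).
\end{equation}
The next lemma explains why no convexity in $z$ is needed.

\begin{lemma}\label{tang}
Let $\mu\in\cM$. There is a Borel map $p(s,x)\in\bar B_L$ such that $z^w(u)=z^{p(s,x)}(u)$ for $\mu$-almost every $(s,x,u,w)$. Moreover, $p=DV$ at $m$-almost every point where $\bar a=\int a^wdq$ is invertible and $V(s,\cdot)$ is differentiable.
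\end{lemma}

\bop Let $\xi=(X,V(\cdot,X))$ be a process associated with $\mu$. Its covariance is $\bar C=\int\Sigma^w(\Sigma^w)^*dq$, evaluated at $(s,X_s)$. Apply \eqref{er} and \eqref{cf} to $\xi$. For almost every $(s,\omega)$ and every rational $\tau\in(0,1]$, the conditional law of $(\xi_{s+r_j^2\tau}-\xi_s)/r_j$ converges to the Gaussian law $N(0,\tau\bar C)$. This conditional law is carried by the graph of the $L$-Lipschitz function
\[
h\longmapsto V_j(\tau,h)=r_j^{-1}\big(V(s+r_j^2\tau,X_s+r_jh)-V(s,X_s)\big).
\]
The support of the limit is the range of $\bar C$. Hence $V_j(\tau,h)\to h'$ for every $(h,h')$ in this range. By (A2), $|V_j(\tau,h)-V_j(0,h)|=O(\sqrt\tau)$ uniformly in $j$. Letting $\tau\to0$, we get
\begin{equation}\label{dir}
h'=\lim_jr_j^{-1}\big(V(s,X_s+r_jh)-V(s,X_s)\big).
\end{equation}
In particular $|h'|\le L|h|$ on the range of $\bar C$. So there is a unique $p$ in the range of $\bar a$ such that $h'=p\cdot h$ on the range of $\bar C$. It satisfies $|p|\le L$, and it is a Borel function of $\bar C$.

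For $q$-almost every $(u,w)$, the columns of $\Sigma^w(u)$ lie in the range of $\bar C$. This means that $z^w(u)=\sigma^w(u)^*p$, so $z^w(u)=z^p(u)$ by uniqueness of the fixed point. The last assertion follows from \eqref{dir}. \eop

\subsection{Second derivatives along an It\^o process}

For continuous $\psi$, let $\cG(\psi)$ be the set of $(s,x)$ such that $\psi(s,\cdot)$ is approximately twice differentiable at $x$ with $|D\psi|+|D^2\psi|\le1$. It is a Borel set, being the injective projection of the Borel set of admissible quadruples $(s,x,D\psi,D^2\psi)$. Let $\mathcal Q=[\frac13,\frac23]\times B_1$.

\begin{lemma}\label{local}
For every $\eps>0$ there is $\eta=\eta(\eps,d)>0$ with the following property. Let $X$ be an It\^o process on $[0,1]$ and $\psi$ a continuous function such that $\psi(s,X_s)-\int_0^sg_\tau d\tau$ is a martingale. If
\[
\E\Big[|X_0|+\int_0^1(|\sa_s-I|+|\sd_s|)\,ds\Big]\le\eta
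\quad\mbox{and}\quad
\E\Big[|\psi(1,X_1)|+\int_0^1|g_s|\,ds\Big]\le\eta,
\]
then $\mathcal Q\setminus\cG(\psi)$ has Lebesgue measure at most $\eps$.
\end{lemma}

\bop We fix a small $\delta>0$ depending on $\eps$, and then $\eta$ depending on $\delta$. Constants depend only on $d$.

\smallskip
\emph{Step 1: two supersolutions.} Let $\Lambda=2\sqrt d$, and let $S$ be the right continuous version of
\[
S_s=\E\Big[|\psi(1,X_1)|+\int_s^1\big(|g_\tau|+\Lambda|\sa_\tau-I|+\Lambda|\sd_\tau|\big)d\tau\,\Big|\,\F_s\Big].
\]
The processes $U^\pm_s=S_s\pm\psi(s,X_s)$ are nonnegative and satisfy $\E U^\pm_s\le C\eta$. Also, $U^\pm+\Lambda\int_0^\cdot(|\sa-I|+|\sd|)\,d\tau$ is a supermartingale.

Let $\mathcal K$ be the closure of the set of $(s,x,r)$ such that $(x,r)$ is in the support of the law of $(X_s,S_s)$. With $\min\emptyset=+\infty$, define
\[
w^\pm(s,x)=\pm\psi(s,x)+\min\{r:(s,x,r)\in\mathcal K\}.
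\]
These functions are nonnegative and lower semicontinuous, and $w^+-w^-=2\psi$ where they are finite. By right continuity, almost surely $w^\pm(s,X_s)\le U^\pm_s$ for all $s<1$. We drop the sign until the end of Step 4.

Let a smooth function $\chi$ touch $w$ from below at $(s_0,x_0)$, with $0<s_0<1$. We claim that, at this point,
\begin{equation}\label{sav}
|D\chi|<\Lambda\ \mbox{ and }\ |D^2\chi|<2\Lambda\quad\Longrightarrow\quad\partial_s\chi+\tfrac12\tr D^2\chi\le0.
\end{equation}
Suppose not. Subtract $|s-s_0|^2+|x-x_0|^4$ from $\chi$. On a small closed ball about $(s_0,x_0)$, the two bounds hold and $\partial_s\chi+\frac12\tr D^2\chi>0$. On its boundary, $w-\chi\ge c>0$. By It\^o's formula, $U_s-\chi(s,X_s)$ is a supermartingale as long as $(s,X_s)$ stays in the ball.

By definition of $\mathcal K$, there are times $s_j\to s_0$ and events $E_j\in\F_{s_j}$ of positive probability on which $|X_{s_j}-x_0|+|U_{s_j}-w(s_0,x_0)|\le1/j$. Stopping at the first exit from the ball after $s_j$, we obtain
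\[
c\le\E[U_{s_j}-\chi(s_j,X_{s_j})\,|\,E_j]\longrightarrow0.
\]
This contradiction proves \eqref{sav}.

\smallskip
\emph{Step 2: inf-convolution improves the inequality.} Let
\[
v(s,y)=\min_x\{w(s,x)+\tfrac12|x-y|^2\}.
\]
This function is finite and lower semicontinuous, and $v(s,\cdot)-\frac12|\cdot|^2$ is concave. Let $\mathcal Q'=[\frac14,\frac34]\times B_3$. As in \eqref{cf}, the law of $X_s$ tends to $N(0,sI)$ as $\eta\to0$, uniformly in $s$ and in the process. So for small $\eta$ we have $\PP(|X_s-y|^2<\delta)\ge c(\delta)>0$ for all $(s,y)\in\mathcal Q'$, while $\PP(U_s>\delta/2)\le C\eta/\delta<c(\delta)$. Therefore
\begin{equation}\label{small}
0\le v\le\delta\quad\mbox{on }\mathcal Q'.
\end{equation}

Let $\chi$ touch $v$ from below at an interior point $(s_0,y_0)$ of $\mathcal Q'$, and let $x_0$ be a minimizer. Then $D\chi=y_0-x_0$, $|y_0-x_0|\le\sqrt{2\delta}$, and $H:=D^2\chi\le I$. Let $J$ be the matrix obtained by applying $\lambda\mapsto1/\max(1-\lambda,\frac12)$ to $H$. The function
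\[
(s,x)\longmapsto\chi(s,y)-\tfrac12|x-y|^2,\qquad y=y_0+J(x-x_0),
\]
touches $w$ from below at $(s_0,x_0)$. Its gradient there is $y_0-x_0$, and its Hessian is
\[
JHJ-(I-J)^2=H+\kappa(H),\qquad
\kappa(\lambda)=\begin{cases}\lambda^2/(1-\lambda),&\lambda\le\frac12,\\ 3\lambda-1,&\frac12\le\lambda\le1.\end{cases}
\]
The eigenvalues of this matrix lie in $(-1,3]$. So \eqref{sav} applies, however negative $H$ is, and gives
\begin{equation}\label{gain}
2\partial_s\chi+\tr H+\tr\kappa(H)\le0.
\end{equation}
Note that $\kappa(\lambda)\ge\frac12\min(\lambda^2,|\lambda|)$. Hence $|\lambda|\le\sqrt\delta+2\kappa(\lambda)/\sqrt\delta$.

\smallskip
\emph{Step 3: the Hessian of $v$ has small mass.} Put
\[
v_j(s,y)=\min_{s'\in[1/4,3/4]}\{v(s',y)+j(s-s')^2\}.
\]
These functions are semiconcave in $(s,y)$, satisfy \eqref{small}, and increase to $v$ on $\mathcal Q'$. For large $j$, their test functions satisfy \eqref{gain} on $(0.3,0.7)\times B_3$, as a translation in time shows. By Alexandrov's theorem, \eqref{gain} then holds almost everywhere for the pointwise derivatives of $v_j$.

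The singular part of the distributional Hessian $D^2_yv_j$ is nonpositive; call its trace $-\nu_j$. Fix a smooth $\zeta\ge0$ with compact support in $(0.3,0.7)\times B_3$, equal to $1$ on $\mathcal Q$. Integration by parts gives
\[
\int\zeta\,\tr\kappa(D^2v_j)\,ds\,dy+\int\zeta\,d\nu_j\le\int v_j\,(2\partial_s\zeta-\tr D^2\zeta)\,ds\,dy\le C\delta .
\]
So the total variation of $D^2_yv_j$ on $\mathcal Q$ is at most $C\sqrt\delta$. Lower semicontinuity of the total variation and Fatou's lemma yield
\begin{equation}\label{tv}
\int_{1/3}^{2/3}|D^2v(s,\cdot)|(B_1)\,ds\le C\sqrt\delta .
\end{equation}

\emph{Step 4: return to $\psi$.} Let $F_s$ be the set of $y\in B_1$ at which $v(s,\cdot)$ is twice differentiable with $|D^2v|\le\delta^{1/4}$. By \eqref{tv}, $\int_{1/3}^{2/3}|B_1\setminus F_s|\,ds\le C\delta^{1/4}$.

The convex function $h=\frac12|\cdot|^2-v(s,\cdot)$ is the Legendre transform of $w(s,\cdot)+\frac12|\cdot|^2$. Let $h^*$ be the transform of $h$, and put $\gamma=h^*-\frac12|\cdot|^2$. For $y\in F_s$, the minimizer in the definition of $v$ is $x=Dh(y)$. Hence $\gamma(x)=w(s,x)$ and $|x-y|\le\sqrt{2\delta}$.

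Since $D^2h(y)$ is invertible, $h^*$ is twice differentiable at $x$, with gradient $y$ and Hessian $D^2h(y)^{-1}$ \cite[Appendix]{Mc}. Thus $|D\gamma(x)|+|D^2\gamma(x)|\le C\delta^{1/4}\le1$, and $Dh$ is injective on $F_s$. By the area formula,
\[
|Dh(F_s)|\ge(1-\delta^{1/4})^d|F_s|.
\]
As $Dh(F_s)\subset B_{1+\sqrt{2\delta}}$, it follows that $|B_1\setminus Dh(F_s)|\le|B_1\setminus F_s|+C\delta^{1/4}$.

Now restore the signs. On $Dh^+(F_s^+)\cap Dh^-(F_s^-)$ we have $\psi(s,\cdot)=\frac12(\gamma^+-\gamma^-)$. So $(s,x)\in\cG(\psi)$ whenever $x$ belongs to this set and is a density point of it. By Fubini's theorem, $|\mathcal Q\setminus\cG(\psi)|\le C\delta^{1/4}\le\eps$. \eop

\noindent\textbf{Proof of Theorem \ref{hess}.} Let $m_0$ be the law of $(s,X_s)$ under $\mathbf 1_{\{\det\sa_s>0\}}\,ds\otimes\PP$. Let $\tau_R$ be the exit time of $X$ from $B_R$. Krylov's estimate \cite[Chapter 2, Sections 2--3]{Kr} states that
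\[
\E\int_0^{T\wedge\tau_R}(\det\sa_s)^{1/(d+1)}|h(s,X_s)|\,ds\le C_R\|h\|_{L^{d+1}}.
\]
So $m_0$ is absolutely continuous.

It suffices to prove that $m_0(\cG(\psi_n)^c)\to0$. Indeed, we can then apply this to $(j\psi_n)_n$ for each integer $j$, choose $n_j$ with $m_0(\cG(j\psi_{n_j})^c)\le2^{-j}$, and use the Borel-Cantelli lemma. So let $\vartheta$ be a weak-$*$ limit point in $L^\infty$ of the indicators of $\cG(\psi_n)^c$. We must show that $\vartheta=0$ $m_0$-almost everywhere.

Almost every $(s,\omega)$ with $\det\sa_s>0$ has the following three properties:
\begin{itemize}
\item \eqref{er} holds;
\item $(s,X_s(\omega))$ is a Lebesgue point of $\vartheta$ for parabolic cylinders;
\item for every $j$, $(X_s,\sa_s,e_{r_j}(s))(\omega)$ lies in the support of the law of $(X_s,\sa_s,e_{r_j}(s))$.
\end{itemize}
Fix such a pair, and put $x_0=X_s(\omega)$ and $a_0=\sa_s(\omega)$. For $r=r_j$, the event
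\[
E=\{|X_s-x_0|\le r^2,\ |\sa_s-a_0|\le r,\ e_r(s)\le e_r(s)(\omega)+r\}\in\F_s
\]
has positive probability.

Fix $\eps>0$. If $j$ is large, the process $r^{-1}a_0^{-1/2}(X_{s+r^2\tau}-x_0)$, $0\le\tau\le1$, satisfies the first bound of Lemma \ref{local} under $\PP(\cdot\,|E)$. With $j$ fixed, any given multiple of the rescaled $\psi_n$ satisfies the second bound for large $n$. Choose the multiple large enough to compensate for the rescaling of derivatives. The lemma then shows that the mean of $\vartheta$ over
\[
[s+\tfrac13r^2,s+\tfrac23r^2]\times(x_0+ra_0^{1/2}B_1)
\]
is at most $\eps$. These sets fill a fixed proportion of parabolic cylinders shrinking to $(s,x_0)$. Hence $\vartheta(s,x_0)\le\eps$, and $\eps$ was arbitrary. \eop

\subsection{The passage to a strict control}

\begin{proposition}\label{ext}
Let $\mu=m\,q$ be an extreme point of $\cM$, and let $N=\{(s,x):\det\bar a>0\}$. Then the $\U$-marginal of $q(s,x)$ is a Dirac mass for $m$-almost every $(s,x)\in N$.
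\end{proposition}

\bop \emph{Step 1.} We show that for every $g\in L^1(\mu)$ there are test functions $\varphi_n$, as in \eqref{occ}, with
\begin{equation}\label{dense}
\cL\varphi_n\to g\ \mbox{ in }L^1(\mu),\qquad\partial_y\varphi_n\to0\ \mbox{ in }L^1(m).
\end{equation}
Otherwise the Hahn-Banach theorem gives $h\in L^\infty(\mu)$ and $k\in L^\infty(m)$ such that $h\ne0$, $|h|\le\frac12$ and
\[
\int h\,\cL\varphi\,d\mu=\int k\,\partial_y\varphi\,dm\quad\mbox{for all }\varphi.
\]
Put $\mu^\pm=(1\pm h)\mu$ and $k^\pm=\pm k/(1\pm\int h\,dq)$. The measure $\mu^\pm$ is carried by the graph of $V$, and it satisfies \eqref{occ} with $f$ replaced by $f+k^\pm$. The superposition principle and Lemma \ref{slack} give $k^+\le0$ and $k^-\le0$, $m$-almost everywhere. So $k=0$. But then $\mu^\pm\in\cM$ and $\mu=\frac12(\mu^++\mu^-)$, which contradicts extremality.

\smallskip
\emph{Step 2.} Let $\gamma\in C(\U)$, and apply \eqref{dense} to $g=\gamma(u)-\int\gamma\,dq$. We may assume that both convergences also hold almost everywhere. Let $(X,V(\cdot,X))$ be a process associated with $\mu$, and put
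\[
\psi_n(s,x)=\varphi_n(s,x,V(s,x)).
\]
Then $\psi_n(T,\cdot)=0$. The drift of $\psi_n(s,X_s)$ is $\int\cL\varphi_n\,dq$, which tends to $\int g\,dq=0$ in $L^1(m)$. By Theorem \ref{hess}, along a subsequence, $D\psi_n\to0$ and $D^2\psi_n\to0$ $m$-almost everywhere on $N$.

Theorem \ref{hess} also applies to the sequence $V/n$. So $V(s,\cdot)$ is approximately twice differentiable at $m$-almost every point of $N$. Being Lipschitz, it is differentiable at these points, and $DV=p$ by Lemma \ref{tang}. With $P=\binom{I}{p^*}$, the chain rule gives
\[
D\psi_n=D_x\varphi_n+\partial_y\varphi_n\,p,\qquad D^2\psi_n=P^*D^2\varphi_nP+\partial_y\varphi_n\,D^2V .
\]
Since $\partial_y\varphi_n\to0$, we get $D\varphi_n\to0$ and $P^*D^2\varphi_nP\to0$ $m$-almost everywhere on $N$. By Lemma \ref{tang}, $\Sigma^w=P\sigma^w$ $\mu$-almost everywhere. Therefore
\[
\cL\varphi_n-\partial_s\varphi_n=\tfrac12\tr(a^wP^*D^2\varphi_nP)+\beta^w\cdot D\varphi_n\longrightarrow0
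\]
$\mu$-almost everywhere above $N$. There, $g=\lim\partial_s\varphi_n$ does not depend on $(u,w)$. So $\gamma$ is $q(s,x)$-almost surely constant, for $m$-almost every $(s,x)\in N$. It remains to let $\gamma$ run through a countable dense subset of $C(\U)$. \eop

\noindent\textbf{Proof of Theorem \ref{main}.} Assertion $(i)$ is Lemma \ref{ver} with $t_1=t$, $t_2=T$ and $\tilde Y=Y$.

We prove $(ii)$. By Lemma \ref{viab} and the Krein-Milman theorem, $\cM$ has an extreme point $\mu$. An associated relaxed control has $Y_t=V(t,x)$, so it is optimal by $(i)$. Lemma \ref{tang} allows us to replace $w$ by $p(s,x)$ without changing any coefficient. From now on $q$ denotes the $\U$-marginal. Proposition \ref{ext} completes the proof of $(ii)$.

We prove $(iii)$. On $N$, let $\hat u(s,x)$ be the atom of $q(s,x)$, and let $\theta=0$. Off $N$, use (H$_0$) and Filippov's measurable selection lemma. We obtain Borel maps $\hat u,\theta$ that satisfy \eqref{H0} $m$-almost everywhere, with $|\theta|\le C(1+|x|)$. Below, all functions are evaluated at $(s,X_s,Y_s)$.

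The bracket of $X$ has density $\bar a=a^p(\hat u)$. So, on an extension of the probability space, there is a Brownian motion $W'$ with $dX=\bar b\,ds+\sigma^p(\hat u)\,dW'$. The vector $(p,-1)$ lies in the kernel of $\bar C$. Hence
\[
dY=-\bar f\,ds+Z\cdot dW',\qquad Z=\sigma^p(\hat u)^*p=z^p(\hat u).
\]

The stochastic exponential of $\int\theta\cdot dW'$ is a martingale. To see this, stop it at the exit time $\tau_R$ of $X$ from $B_R$. Under the corresponding probability, $X$ has the coefficients $b^p(\hat u)$ and $\sigma^p(\hat u)$ up to $\tau_R$. These grow linearly, so the event $\{\tau_R\le T\}$ has probability $O(R^{-2})$, which gives the claim.

Under the probability with this density, $W=W'-\int\theta\,ds$ is a Brownian motion, $X,Y\in\mathcal S^2$, $Z\in\mathcal H^2$, and
\[
dX=b^p(\hat u)\,ds+\sigma^p(\hat u)\,dW,\qquad dY=-(f^p(\hat u)+k)\,ds+Z\cdot dW.
\]
Since $Z\cdot\theta=p\cdot(b^p(\hat u)-\bar b)$, we have
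\[
k=\bar f+p\cdot\bar b-f^p(\hat u)-p\cdot b^p(\hat u),
\]
which is nonnegative by \eqref{H0}. The identity $Y=V(\cdot,X)$ still holds, so Lemma \ref{slack} gives $k\le0$. Thus $k=0$, and $(X,Y,Z,0)$ solves \eqref{fb} with $u_s=\hat u(s,X_s)$. This control is optimal by $(i)$. \eop

\begin{remark}
$(i)$ By Theorem \ref{main}$(i)$, the controls constructed above also attain the essential infimum of $Y_t$. This is the notion of optimality in \cite{BLRT,BKMM}. As in those papers, the reference system is part of the solution.

$(ii)$ Assumption (A2) does not follow from (A1) on an arbitrary horizon. We make no claim when it fails, or when $Y$ is vector valued.

$(iii)$ Theorem \ref{nec} concerns a class of problems. A particular problem may have an optimal strict control although (H$_0$) fails.
\end{remark}

\section{Appendix}

\subsection*{Necessity of the convexity hypothesis}

For $K\ge1$, let $\mathcal I_K$ be the class of $\R^n$-valued It\^o processes on $[0,1]$ with $X_0=0$, $|\sd|\le K$ and $K^{-1}I\le\sa\le KI$.

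\begin{lemma}\label{mem}
There are a smooth function $g(s,x)$ with bounded derivatives of all orders, itself bounded, and a continuous matrix valued function $\Gamma$, with the following property. For every $X\in\mathcal I_K$, with probability at least $\frac12$,
\[
\langle X\rangle_s=\Gamma\Big(s,X_s,\int_0^sg(\tau,X_\tau)\,d\tau\Big)\quad\mbox{for all }s\in[0,1].
\]
\end{lemma}

\bop \emph{Step 1.} Fix $t>0$ and let $N$ be a coordinate of $X$. We show that
\begin{equation}\label{anti}
\PP(|N_t-y|\le\eps)\to0\quad\mbox{as }\eps\to0,\mbox{ uniformly in }y\in\R\mbox{ and }X\in\mathcal I_K.
\end{equation}
For small $h$, the conditional second moment of $N_{s+h}-y$ given $\F_s$ is at least $c(h+|N_s-y|^2)$. Its conditional fourth moment is at most $C(h+|N_s-y|^2)^2$. The Paley-Zygmund inequality gives, with another $c>0$,
\[
\PP(|N_{s+h}-y|\ge c\sqrt h\,|\,\F_s)\ge c.
\]
Put $s_i=t-h^i$. With probability at least $1-(1-c)^k$, some $i\in\{2,\dots,k+1\}$ satisfies $|N_{s_i}-y|\ge\frac c2h^{(i-1)/2}$. By Chebyshev's inequality, $\PP(|N_t-N_{s_i}|\ge\frac c4h^{(i-1)/2})\le Ch$ for each $i$. Hence
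\[
\PP(|N_t-y|<\tfrac c4h^{k/2})\le(1-c)^k+Ckh.
\]
Taking $k$ large and then $h$ small proves \eqref{anti}.

\smallskip
\emph{Step 2.} Let $(t_j)_{j\ge1}$ be dense in $(0,1)$. For each $j$, divide a large box into cubes of diameter at most $1/j$, and shrink them slightly to obtain disjoint compact cubes $O_{j,1},\dots,O_{j,n_j}$. By \eqref{anti}, we can choose these cubes and an interval $I_j=[t_j,t_j+\tau_j]\subset(0,1)$, with $\tau_j\le1/j$, so that every $X\in\mathcal I_K$ stays in a single cube during $I_j$ with probability at least $1-2^{-j-2}$.

Let $\gamma_j\in C_c^\infty(\R^n)$ equal $i$ on $O_{j,i}$. Let $\vartheta_j$ be a smooth probability density supported in $I_j$. Put
\[
g(s,x)=\sum_j\eps_j\vartheta_j(s)\gamma_j(x),
\]
where $\eps_j>0$ decreases so fast that the series converges uniformly with all its derivatives, and $\sum_{i>j}\eps_in_i<\eps_j$ for every $j$.

For a path $\omega$ and a partition $(s^k_i)_i$ of $[0,1]$, put
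\[
\Gamma^k_s(\omega)=\sum_i(\omega_{s\wedge s^k_{i+1}}-\omega_{s\wedge s^k_i})^{\otimes2}.
\]
For $k\ge1$, choose the partition so fine that, for every $X\in\mathcal I_K$, we have $\sup_s|\Gamma^k_s(X)-\langle X\rangle_s|\le2^{-k-1}$ outside an event of probability $2^{-k-3}$.

By tightness, some compact set of paths has probability at least $\frac78$ for every $X\in\mathcal I_K$. Let $\mathcal K$ consist of the paths in this set which stay in a single cube during each $I_j$ and satisfy $\sup_s|\Gamma^{k+1}_s-\Gamma^k_s|\le2^{-k}$ for all $k$. Then $\mathcal K$ is compact and $\PP(X\in\mathcal K)\ge\frac12$. The limit $\Gamma^\infty_s(\omega)$ is continuous on $[0,1]\times\mathcal K$ and depends only on the path up to time $s$. Almost surely on $\{X\in\mathcal K\}$, we have $\Gamma^\infty(X)=\langle X\rangle$.

\smallskip
\emph{Step 3.} Consider the continuous map
\[
\Pi(s,\omega)=\Big(s,\omega_s,\int_0^sg(\tau,\omega_\tau)\,d\tau\Big),\qquad(s,\omega)\in[0,1]\times\mathcal K.
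\]
Suppose that $\Pi(s,\omega)=\Pi(s,\omega')$. Let $i_j$ and $i_j'$ be the indices of the cubes occupied by the two paths during $I_j$. If $s\in I_j$, then $i_j=i'_j$, because $\omega_s=\omega_s'$. Therefore $\sum\eps_j(i_j-i_j')=0$, the sum being over the $j$ with $I_j\subset[0,s)$. By the choice of the $\eps_j$, all its terms vanish. So $|\omega_{t_j}-\omega'_{t_j}|\le1/j$ for these $j$, and $\omega=\omega'$ on $[0,s]$ by continuity.

It follows that $\Gamma^\infty=\Gamma\circ\Pi$ for a function $\Gamma$ on the image of $\Pi$. It is continuous because $[0,1]\times\mathcal K$ is compact. We extend it by Tietze's theorem. \eop

\noindent\textbf{Proof of Theorem \ref{nec}.} The system is decoupled with Lipschitz data, so (A) holds. If all the sets $\mathcal C_p$ are convex, Theorem \ref{main}$(iii)$ gives an optimal strict control.

Suppose that some $\mathcal C_p$ is not convex. Put $\kappa(u)=(a(u),c(u))$ and $\ell_p=\ell+p\cdot b$. The convex hull of $\mathcal C_p$ is the epigraph of
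\[
\hat\ell(k)=\min\Big\{\int\ell_p\,dq:\ q\in\mathcal P(\U),\ \int\kappa\,dq=k\Big\}.
\]
This function is convex and lower semicontinuous, hence continuous along segments of its domain. Since $\mathcal C_p$ is closed and differs from its convex hull, there is $\bar\kappa$ in the relative interior of the domain with $(\bar\kappa,\hat\ell(\bar\kappa))\notin\mathcal C_p$. Let $\lambda$ be a subgradient of $\hat\ell$ at $\bar\kappa$, and set
\[
\tilde\ell(u)=\ell_p(u)-\hat\ell(\bar\kappa)-\lambda\cdot(\kappa(u)-\bar\kappa)\ge0 .
\]
Some $\bar q\in\mathcal P(\U)$ satisfies $\int\kappa\,d\bar q=\bar\kappa$ and $\int\tilde\ell\,d\bar q=0$. On the other hand,
\begin{equation}\label{none}
\mbox{no $u\in\U$ satisfies both $\kappa(u)=\bar\kappa$ and $\tilde\ell(u)=0$.}
\end{equation}

Choose $K$ so that $X'\in\mathcal I_K$ for every control, and take $g,\Gamma$ from Lemma \ref{mem}. Define the continuous function
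\[
\Psi(s,x)=\big(\Gamma(s,x',x^0),x''\big)-s\bar\kappa .
\]
For every strict control, on an event of probability at least $\frac12$,
\begin{equation}\label{dev}
\Psi(s,X_s)=\int_0^s(\kappa(u_\tau)-\bar\kappa)\,d\tau\quad\mbox{for all }s.
\end{equation}
On the open set $O=\{\Psi\ne0\}$, a partition of unity gives a smooth $\tilde\Psi$ with $|\tilde\Psi-\Psi|\le|\Psi|^2$. Summing sufficiently small bump functions, we obtain a function $\pi>0$ on $O$ such that $\rho=\pi\tilde\Psi$, extended by zero, is bounded and Lipschitz. Put
\[
F(s,x,u)=\tilde\ell(u)+\rho(s,x)\cdot(\kappa(u)-\bar\kappa),\qquad f=F-\min_{\U}F .
\]
Then $f\ge0$, and $f$ has the form \eqref{cost}. The infimum of the cost is $0$, as one sees by using, on each interval of a fine time grid, an action which minimizes $F$ at the left endpoint.

Suppose that a strict control $u$ is optimal. Then $u_s$ minimizes $F(s,X_s,\cdot)$ almost everywhere. Since $\min_\U F\le\int F\,d\bar q=0$, we have
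\begin{equation}\label{last}
\tilde\ell(u_s)+\rho(s,X_s)\cdot(\kappa(u_s)-\bar\kappa)\le0.
\end{equation}
Work on the event \eqref{dev}, and write $\Psi_s=\Psi(s,X_s)$. Where $\Psi_s\ne0$, \eqref{last} gives $\tilde\Psi(s,X_s)\cdot\dot\Psi_s\le0$. So $\Psi_s\cdot\dot\Psi_s\le C|\Psi_s|^2$ for almost every $s$. By Gronwall's lemma, $\Psi_s=0$ for all $s$. Hence $\kappa(u_s)=\bar\kappa$ for almost every $s$, and then $\tilde\ell(u_s)=0$ by \eqref{last}. This contradicts \eqref{none}. \eop

\end{document}
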